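\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Pk}{\mathbb{P}_{n,k}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ws}{\mathcal{W}_2(\mathcal{I})}
\newcommand{\hl}{\widehat\lambda}

\title{\textbf{\Large A Short Proof of Double Robustness for\\ Causal Inference on Distribution Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
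Many studies record an entire distribution for each subject. Lin, Kong and Wang defined causal effects for such outcomes and showed that a doubly robust estimator is asymptotically Gaussian, even when the outcomes, the reference distribution and the nuisance functions are all estimated from one sample. Their proof relies on a leave-one-out stability condition and on a chaining inequality for function-valued empirical processes. In this paper, we prove their theorem in full without either. The convergence rate follows from four direct bounds. The Gaussian limit takes two more steps, one by Minkowski's inequality and one by a union bound over a single cover. As a by-product, their entropy condition can be relaxed from $O(\delta^{-1})$ to $o(\delta^{-2})$, though not to $O(\delta^{-2})$. Their companion theorem on cross-fitting follows from one variance computation.
\end{abstract}

\section{Introduction}\label{sec:intro}

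Outcomes in the form of distribution functions are now common in observational studies. \citet{LKW} compare two treatments through the Wasserstein barycentres of the potential outcomes. Their \emph{causal effect map} is the difference between the quantile functions of the two barycentres, composed with a reference distribution. In practice both the outcomes and the reference may be unknown, as in the application that motivated their work.

\begin{example}[Physical Activities]\label{ex:pa}
A wearable device gives finitely many intensity readings per subject, from which that subject's activity distribution is estimated. To describe how an exposure moves the typical distribution, one takes the barycentre under control as the reference. This barycentre is estimated too, in general at the rate $n^{-1/2}$. The theory therefore allows for a disturbance of the fitted outcome regression that is as large as the sampling error of the effect estimate.
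\end{example}

The main result of \citet[Theorem 3]{LKW} gives a convergence rate and a Gaussian limit for a doubly robust estimator in this setting, without sample splitting. Its proof centres the error terms at expectations over the whole sample, fitted functions included. The bias then involves a fit evaluated at the data that produced it. This dependence is controlled by a stability assumption and by a weighted maximal inequality for Hilbert-space-valued processes, which comes from combining the chaining argument of \citet{vdG} with an inequality of \citet{Kuelbs}. The same argument is invoked again for the disturbance in Example \ref{ex:pa}.

A substantial literature on related problems has appeared since. \citet{MRK} treat Hilbert-space-valued outcomes, assuming either an independent training sample or asymptotic equicontinuity of the vector-valued empirical process. \citet{LC} develop one-step estimators of Hilbert-valued parameters, and \citet{Testa} study functional treatment effects. \citet{Kurisu} obtain convergence rates in geodesic spaces, while \citet{Huang} gives a Gaussian limit for cross-fitted estimators under weak overlap. We are not aware, however, of a second proof under the hypotheses of \citet{LKW}. Those hypotheses impose a Donsker condition only on real-valued coordinates of the score, and only for an infeasible fit that uses the true outcomes and the true reference.

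Our proof rests on three observations. First, we centre the error with the fitted functions held fixed, as is customary in semiparametric theory \citep[e.g.][]{Kennedy}. The bias is then bounded by the Cauchy--Schwarz inequality, and the convergence rate needs neither the stability condition nor the entropy condition.

Second, the real-valued Donsker condition already controls the function-valued process. We write equicontinuity as an inequality valid for every pair of functions in the class, and integrate it over the coordinates. This is a variant of \citet[Lemma 19.24]{vdV} and \citet{vdVW07} in which the coordinates need only converge on average.

Lastly, the disturbance in Example \ref{ex:pa} calls only for a law of large numbers. Multiplied by $\sqrt n$, it is bounded in probability and lies in a set of metric entropy $o(n)$. One cover and one union bound therefore replace chaining. The device is the classical one for uniform laws of large numbers \citep[Chapter II]{Pollard}; our contribution is to notice that it suffices here. We retain from \citet{LKW} the quantile representation, the comparison with the infeasible fit, and the idea of applying the entropy condition conditionally on the covariates.

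Section \ref{sec:background} collects notation and the textbook facts that we use. Section \ref{sec:effects} recalls the estimand and the estimators, Section \ref{sec:theory} states the theorems, and Section \ref{sec:discussion} comments on their scope. Complete proofs of the theorems are in the Supplementary Material after the references.

\section{Background}\label{sec:background}

\subsection{The potential outcomes framework}

Let $A\in\{0,1\}$ be a treatment, $X\in\mathbb R^d$ a vector of covariates, and $Y(0),Y(1)$ the potential outcomes, with $Y=Y(A)$. Subjects $i=1,\ldots,n$ are sampled independently, and each $O_i=(A_i,X_i,Y_i)$ has the law $P$ of $O=(A,X,Y)$. Write $\pi(x)=\pr(A=1\mid X=x)$, $p_1=\pi$, $p_0=1-\pi$ and $T_a=I(A=a)$.

\begin{assumption}[Ignorability]\label{a:ign}
For $a=0,1$, $A$ and $Y(a)$ are independent given $X$.
\end{assumption}

\begin{assumption}[Positivity]\label{a:pos}
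For some $\epsilon>0$, $\epsilon<\pi(X)<1-\epsilon$ almost surely.
\end{assumption}

\subsection{Wasserstein space}

As in \citet{LKW}, $\mathcal I$ and $\mathcal J$ are bounded intervals. The outcomes lie in the space $\ws$ of distribution functions on $\mathcal I$. With $F^{-1}(u)=\inf\{z:F(z)\ge u\}$, the 2-Wasserstein distance satisfies $W_2^2(F,G)=\int_0^1(F^{-1}-G^{-1})^2\,du$ \citep[Theorem 2.18]{Villani}.

A \emph{reference distribution} is a continuous distribution function on $\mathcal J$. Fix one, $\lambda$, and let $\HH=L^2(\mathcal J;\lambda)$, with norm $\|\cdot\|$. If $U$ has distribution $\lambda$, then $\lambda(U)$ is uniform on $(0,1)$. Hence
\begin{equation}\label{eq:iso}
W_2(F,G)=\|F^{-1}\circ\lambda-G^{-1}\circ\lambda\|.
\end{equation}
Any other reference distribution $\hl$ satisfies $\hl\{\hl^{-1}(u)\}=u$ on $(0,1)$ by continuity, so
\begin{equation}\label{eq:cancel}
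\hl\circ\hl^{-1}\circ\lambda=\lambda\qquad\lambda\text{-almost everywhere}.
\end{equation}

\subsection{Empirical processes}

Let $h$ be a function of $O$ with values in $\mathbb R$ or $\HH$. We write $\Pn h$ for its sample average and $Ph=\int h\,dP$. \emph{In $Ph$ the function $h$ is held fixed, even if it was fitted to the data.} Put
\[
\Gn=\sqrt n(\Pn-P),\qquad \|h\|_P^2=P\|h\|^2,\qquad \|h\|_n^2=\Pn\|h\|^2 .
\]
Fitted functions are jointly measurable in their arguments, and statements about suprema refer to outer probability. We use three standard facts.

\begin{enumerate}[label=(F\arabic*)]
\item\label{f:donsker} Let $\mathscr F$ be a Donsker class of real functions, meaning that $\Gn$ converges weakly in $\ell^\infty(\mathscr F)$ to a tight Gaussian process. Set
\[
S_n=\sup_{f\in\mathscr F}|\Gn f|,\qquad
\omega_n(\delta)=\sup\{|\Gn(f-g)|:f,g\in\mathscr F,\ \|f-g\|_P<\delta\}.
\]
Then $S_n=O_P(1)$, and $\lim_{\delta\downarrow0}\limsup_n\pr\{\omega_n(\delta)>u\}=0$ for every $u>0$ \citep[Section 2.1.2]{vdVW96}.

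\item\label{f:mcd} Let $V$ be a real function of $n$ independent variables that changes by at most $c_i$ when only the $i$th variable is changed. Then $\pr(V>\E V+u)\le\exp(-2u^2/\sum_ic_i^2)$ for $u>0$ \citep{McD}.

\item\label{f:clt} If $h$ is a fixed $\HH$-valued function with $\|h\|_P<\infty$, then $\Gn h$ converges weakly in $\HH$ to a centred Gaussian element with the covariance of $h(O)$ \citep[Theorem 2.7]{Bosq}.
\end{enumerate}

\section{Causal Effect Maps}\label{sec:effects}

The definitions, the identification formula and the estimators in this section are due to \citet{LKW}.

\subsection{Definition of causal effects}

\begin{definition}
The barycentre $\mu_a$ is the minimizer of $\E W_2^2\{Y(a),\upsilon\}$ over $\upsilon\in\ws$. The average causal effect map is $\Delta^\lambda=(\mu_1^{-1}-\mu_0^{-1})\circ\lambda$.
\end{definition}

\subsection{Identification and estimation}

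Let $Z=Y^{-1}\circ\lambda$ and $m_a(x)=\E(Z\mid A=a,X=x)$.

\begin{proposition}\label{prop:id}
Under Assumptions \ref{a:ign} and \ref{a:pos}, $\Delta^\lambda=Pm_1-Pm_0$.
\end{proposition}

Indeed, $Q=\E\{Y(a)^{-1}\}$ is nondecreasing, left-continuous and $\mathcal I$-valued, so it is a quantile function. Expanding the square gives
\[
\E W_2^2\{Y(a),\upsilon\}=\E\int_0^1\{Y(a)^{-1}-Q\}^2\,du+\int_0^1(Q-\upsilon^{-1})^2\,du,
\]
whence $\mu_a^{-1}=Q$. The two assumptions give $m_a(X)=\E\{Y(a)^{-1}\circ\lambda\mid X\}$, and so $Pm_a=Q\circ\lambda$.

Let $\widehat Y_i$ be an estimate of $Y_i$ computed from the measurements on subject $i$, and let $\hl$ be an estimated reference distribution. Let $\widehat\pi$ estimate $\pi$, with $\widehat p_1=\widehat\pi$ and $\widehat p_0=1-\widehat\pi$, and let $\widehat m_a^{\hl}$ be a fitted regression of $\widehat Y^{-1}\circ\hl$ on $X$ in arm $a$. The doubly robust estimator, modelled on \citet{RRZ}, is
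\[
\widehat\Delta_{DR}^{\hl}=\widehat\mu_1^{-1,\hl}-\widehat\mu_0^{-1,\hl},\qquad
\widehat\mu_a^{-1,\hl}=\Pn\left[\widehat m_a^{\hl}(X)+\frac{T_a}{\widehat p_a(X)}\left\{\widehat Y^{-1}\circ\hl-\widehat m_a^{\hl}(X)\right\}\right].
\]

For cross-fitting \citep{CCD}, the subjects are split, independently of the data, into folds of sizes $n_1,\ldots,n_K$. The data outside fold $k$ give a reference distribution $\hl_k$ and fits $\widehat\pi_k$ and $\widehat m_{a,k}^{\hl_k}$. Using these in the last display, with the average $\Pk$ over fold $k$ in place of $\Pn$, defines $\widehat\mu_{a,k}^{-1,\hl_k}$. Then
\[
\widehat\Delta_{CF}^{\hl}=\sum_{k=1}^K\frac{n_k}{n}\left(\widehat\mu_{1,k}^{-1,\hl_k}-\widehat\mu_{0,k}^{-1,\hl_k}\right)\circ\hl_k^{-1}\circ\hl .
\]

\section{Asymptotic Properties}\label{sec:theory}

To ease comparison, we list the assumptions of \citet{LKW} with their original numbers, including the parts that we shall not use. The first two concern the estimated outcomes and the estimated reference; $\alpha_n$ and $\nu_n$ are sequences of constants.

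\begin{assumption}\label{a:Y}
The $\widehat Y_i$ are independent. Uniformly in $i\le n$ and $\upsilon\in\ws$, the conditional mean and variance of $W_2^2(\widehat Y_i,Y_i)$ given $Y_i=\upsilon$ are $O(\alpha_n^2)$ and $O(\nu_n^4)$, respectively.
\end{assumption}

\begin{assumption}\label{a:lambda}
$W_2^2(\hl,\lambda)=O_P(n^{-1}+\alpha_n^2+\nu_n^2)$.
\end{assumption}

Let $\widehat m_a(x)=\widehat m_a^{\hl}(x)\circ\hl^{-1}\circ\lambda$ be the fitted regression transported to $\HH$. Let $\widetilde m_a$ be the infeasible fit based on the true $Y_i$ and $\lambda$. Decreasing $\epsilon$ if necessary, we use the same constant below as in Assumption \ref{a:pos}.

\begin{assumption}\label{a:std}
\textup{(a)} Almost surely, $\epsilon<\widehat\pi(x)<1-\epsilon$ for all $x$.
\textup{(b)} There are fixed functions $m_0^*,m_1^*,\pi^*$ with $\sup_x\|\widetilde m_a(x)-m_a^*(x)\|=o_P(1)$ and $\sup_x|\widehat\pi(x)-\pi^*(x)|=o_P(1)$.
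\end{assumption}

\begin{assumption}\label{a:D}
For $a=0,1$, $\|\widehat m_a-\widetilde m_a\|_n^2=O_P\{W_2^2(\hl,\lambda)+\alpha_n^2+\nu_n^2\}$.
\end{assumption}

For a regression function $g$ and a propensity function $q$, define the score
\[
\phi_a[g,q]=g(X)+\frac{T_a}{q(X)}\{Z-g(X)\}.
\]
Its coordinate $\phi_a[g,q](t)$ at $t\in\mathcal J$ is a real function of $O$. Put $p_1^*=\pi^*$ and $p_0^*=1-\pi^*$. For a fixed class $\mathscr M_a$ containing $m_a$, let $N_a(\delta,r)$ be the least number of $\|\cdot\|_n$-balls of radius $\delta$ that cover $\{g\in\mathscr M_a:\|g-m_a\|_n<r\}$.

\begin{assumption}\label{a:ep}
For $a=0,1$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item Leaving subject $i$ out of the fit changes $\widehat\pi(X_i)$ and $\widetilde m_a(X_i)$ by amounts whose mean squared norms are $O(n^{-1})$, uniformly in $i$.
\item There is a Donsker class $\mathscr F_a$ that contains $\phi_a[m_a^*,p_a^*](t)$ for all $t$ and, with probability tending to one, contains $\phi_a[\widetilde m_a,\widehat p_a](t)$ for all $t$.
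\item For a constant $L$, almost surely, $\widetilde m_a,\widehat m_a\in\mathscr M_a$ and $\log N_a(\delta,r)\le Lr/\delta$ for all $r,\delta>0$.
\end{enumerate}
\end{assumption}

Define $\varrho_\pi^4=\E\|\widehat\pi-\pi\|_P^4$ and $\varrho_m^4=\max_a\E\|\widetilde m_a-m_a\|_P^4$. We take $\varrho_m$ to be finite, as otherwise there is nothing to prove. Let $\varphi=\phi_1[m_1,p_1]-\phi_0[m_0,p_0]$.

\begin{theorem}\label{thm:dr}
Let $\lambda$ and $\hl$ be continuous. Under Assumptions \ref{a:ign}--\ref{a:D} and \ref{a:ep}(b,c), with $\alpha_n,\nu_n=o(n^{-1/2})$, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|\widehat\Delta_{DR}^{\hl}\circ\hl^{-1}\circ\lambda-\Delta^\lambda\|=O_P(n^{-1/2}+\varrho_m\varrho_\pi)$.
\item If also $\varrho_m\varrho_\pi=o(n^{-1/2})$, $\varrho_m=o(1)$ and $\varrho_\pi=o(1)$, then in $\HH$
\[
\sqrt n\left(\widehat\Delta_{DR}^{\hl}\circ\hl^{-1}\circ\lambda-\Delta^\lambda\right)=\Gn\varphi+o_P(1),
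\]
and the left side converges weakly to a centred Gaussian element with the covariance of $\varphi$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{thm:dr} implies Theorem 3 of \citet{LKW}. That theorem also assumes \ref{a:ep}(a), has the same part (ii), and has the additional terms $n^{-1/2}\varrho_m^{1/2}+n^{-1/2}\varrho_\pi$ in part (i).
\end{remark}

\begin{remark}\label{rem:entropy}
The proof works unchanged if the entropy bound in Assumption \ref{a:ep}(c) is weakened to $\log N_a(\delta,1)\le H(\delta)$, for a fixed function with $H(\delta)=o(\delta^{-2})$ as $\delta\downarrow0$. This admits classes whose entropy integral diverges. Section \ref{sec:sharp} shows that part (ii) can fail when $H(\delta)=2\delta^{-2}$.
\end{remark}

We turn to cross-fitting. Let $\widehat m_{a,k}(x)=\widehat m_{a,k}^{\hl_k}(x)\circ\hl_k^{-1}\circ\lambda$, and let $\widetilde m_{a,k}$ be the corresponding infeasible fit. The rates $\varrho_m$ and $\varrho_\pi$ now denote maxima over the folds.

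\begin{assumption}\label{a:Dcf}
For all $a$ and $k$, $\|\widehat m_{a,k}-\widetilde m_{a,k}\|_P^2=O_P\{W_2^2(\hl_k,\lambda)+\alpha_n^2+\nu_n^2\}$.
\end{assumption}

\begin{assumption}\label{a:folds}
The ratios $n_k/n$ are bounded away from $0$ and $1$.
\end{assumption}

\begin{theorem}\label{thm:cf}
Let $\lambda$, $\hl$ and the $\hl_k$ be continuous. Suppose that Assumptions \ref{a:ign}--\ref{a:Y}, \ref{a:Dcf} and \ref{a:folds} hold with $\alpha_n,\nu_n=o(n^{-1/2})$, and that each $\hl_k$ and $\widehat\pi_k$ satisfy Assumptions \ref{a:lambda} and \ref{a:std}(a). Then
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|\widehat\Delta_{CF}^{\hl}\circ\hl^{-1}\circ\lambda-\Delta^\lambda\|=O_P(n^{-1/2}+n^{-1/2}\varrho_m+n^{-1/2}\varrho_\pi+\varrho_m\varrho_\pi)$;
\item part \textup{(ii)} of Theorem \ref{thm:dr} holds with $\widehat\Delta_{CF}^{\hl}$ in place of $\widehat\Delta_{DR}^{\hl}$.
\end{enumerate}
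\end{theorem}

This is Theorem 4 of \citet{LKW}, without Assumption \ref{a:std}(b). Continuity of the $\hl_k$ is part of their being reference distributions, and the original proof also uses it to cancel $\hl_k\circ\hl_k^{-1}$.

\section{Discussion}\label{sec:discussion}

The proof shows what each condition is for. Stability plays no role. The rate in Theorem \ref{thm:dr}(i) uses neither Assumption \ref{a:std}(b) nor Assumption \ref{a:ep}(c). The entropy condition serves only to prevent the disturbance $\widehat m_a-\widetilde m_a$ from aligning with the treatment residuals. When the reference is known, Assumption \ref{a:D} makes that disturbance $o_P(n^{-1/2})$, and Assumption \ref{a:ep}(c) can be dropped from part (ii) as well.

As in the original theorems, the limits hold in $L^2(\mathcal J;\lambda)$. A limit in the supremum norm would require control of $\widehat Y_i^{-1}-Y_i^{-1}$ and of the regression errors in that norm, which we have not pursued.

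\clearpage
\begin{center}
{\Large Supplementary Material}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

In Sections \ref{sec:pf-dr}--\ref{sec:lemma} we fix an arm $a$ and drop it from the notation. We write $\phi=\phi[m,p]$ and $\widehat Z_i=\widehat Y_i^{-1}\circ\lambda$. Since $\E\{T(Z-m)\mid X\}=0$, we have $P\phi=Pm$. Proposition \ref{prop:id} therefore gives $\Delta^\lambda=P\varphi$.

\section{Proof of Theorem \ref{thm:dr}}\label{sec:pf-dr}

Let $\widehat\psi=\widehat\mu^{-1,\hl}\circ\hl^{-1}\circ\lambda$, $\widetilde\phi=\phi[\widetilde m,\widehat p]$ and $D=\widehat m-\widetilde m$. Assumptions \ref{a:lambda} and \ref{a:D} give
\begin{equation}\label{eq:D}
\|D\|_n=O_P(n^{-1/2}).
\end{equation}
By \eqref{eq:cancel}, $\widehat\psi=\Pn\{\widehat m+T(\widehat Z-\widehat m)/\widehat p\}$. Hence
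\[
\widehat\psi-P\phi
=\underbrace{(\Pn-P)\widetilde\phi}_{\mathrm{I}}
+\underbrace{P(\widetilde\phi-\phi)}_{\mathrm{II}}
+\underbrace{\Pn\{(1-T/\widehat p)D\}}_{\mathrm{III}}
+\underbrace{\Pn\{T(\widehat Z-Z)/\widehat p\}}_{\mathrm{IV}}.
\]

\begin{proof}[Proof of part (i)]
Add the four bounds in Claim \ref{c:crude}, and take the difference of the two arms.
\end{proof}

\begin{proof}[Proof of part (ii)]
By Claim \ref{c:crude}, II and IV are now $o_P(n^{-1/2})$. With Claims \ref{c:I} and \ref{c:III}, this gives $\sqrt n(\widehat\psi-P\phi)=\Gn\phi+o_P(1)$. The difference of the two arms is the stated expansion. As $\varphi$ is bounded, \ref{f:clt} and Slutsky's lemma give the limit.
\end{proof}

\begin{claim}\label{c:crude}
$\mathrm I=O_P(n^{-1/2})$, $\mathrm{II}=O_P(\varrho_m\varrho_\pi)$, $\mathrm{III}=O_P(n^{-1/2})$ and $\mathrm{IV}=O_P(\alpha_n)$.
\end{claim}

With probability tending to one, every $\widetilde\phi(t)$ lies in $\mathscr F$, which gives the first line below. Also, $T/\widehat p$ and $|1-T/\widehat p|$ are at most $1/\epsilon$. Thus
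\begin{align*}
\sqrt n\,\|\mathrm I\|&\le\sup_t|\Gn\widetilde\phi(t)|\le S_n=O_P(1)
&&\text{by \ref{f:donsker},}\\
\epsilon\,\|\mathrm{II}\|&\le\|\widetilde m-m\|_P\,\|\widehat p-p\|_P=O_P(\varrho_m\varrho_\pi)
&&\text{by Lemma \ref{lem:score},}\\
\epsilon\,\|\mathrm{III}\|&\le\|D\|_n=O_P(n^{-1/2})
&&\text{by \eqref{eq:D},}\\
\epsilon\,\|\mathrm{IV}\|&\le\Pn W_2(\widehat Y,Y)=O_P(\alpha_n)
&&\text{by \eqref{eq:iso} and Assumption \ref{a:Y}.}
\end{align*}
The orders in the second and fourth lines follow from Markov's inequality. \qed

\medskip
The remaining two claims are made under the conditions of part (ii). There $(\widetilde m,\widehat p)$ converges in probability in $\|\cdot\|_P$ both to $(m,p)$ and, by Assumption \ref{a:std}(b), to $(m^*,p^*)$. The two limits agree almost everywhere, so we may use the versions $m=m^*$ and $p=p^*$. Then $\phi(t)\in\mathscr F$ for all $t$, and
\begin{equation}\label{eq:unif}
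\sup_x\|\widetilde m(x)-m(x)\|+\sup_x|\widehat p(x)-p(x)|=o_P(1).
\end{equation}

\begin{claim}\label{c:I}
$\sqrt n\,\mathrm I=\Gn\phi+o_P(1)$.
\end{claim}

For all $f,g\in\mathscr F$ and $\delta>0$,
\[
|\Gn(f-g)|\le\omega_n(\delta)+2S_n\|f-g\|_P/\delta,
\]
because the first term suffices when $\|f-g\|_P<\delta$ and the second suffices otherwise. Put $f=\widetilde\phi(t)$ and $g=\phi(t)$, and take the $L^2(\lambda)$ norm in $t$. By Minkowski's inequality and Fubini's theorem, with probability tending to one,
\[
\|\Gn(\widetilde\phi-\phi)\|\le\omega_n(\delta)+2S_n\|\widetilde\phi-\phi\|_P/\delta .
\]
For fixed $\delta$, the last term is $o_P(1)$ by Lemma \ref{lem:score} and \eqref{eq:unif}. Let $n\to\infty$ and then $\delta\downarrow0$, using \ref{f:donsker}. \qed

\begin{claim}\label{c:III}
$\mathrm{III}=o_P(n^{-1/2})$.
\end{claim}

Let $\xi=1-T/p(X)$, so that $|\xi|\le1/\epsilon$. By \eqref{eq:D} and \eqref{eq:unif},
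\[
\|\mathrm{III}-\Pn(\xi D)\|\le\epsilon^{-2}\sup_x|\widehat p(x)-p(x)|\,\|D\|_n=o_P(n^{-1/2}).
\]
It remains to bound $\Pn(\xi D)$. Fix $s\in(0,1)$ and take $n\ge s^{-2}$.

Condition on $X_1,\ldots,X_n$. The $\xi_i$ are then independent and centred, and each takes two values at most $1/\epsilon$ apart. For a fixed $\HH$-valued function $d$ of $x$, consider the real variable $V=\epsilon\|\Pn(\xi d)\|$. The cross terms in its second moment vanish, so its mean is at most $n^{-1/2}\|d\|_n\le s\|d\|_n$. Changing $\xi_i$ changes $V$ by at most $c_i=\|d(X_i)\|/n$, and $\sum_ic_i^2=\|d\|_n^2/n$. By \ref{f:mcd},
\begin{equation}\label{eq:tail}
\pr\left\{\epsilon\|\Pn(\xi d)\|>2s\|d\|_n\;\middle|\;X_1,\ldots,X_n\right\}\le e^{-2ns^2}.
\end{equation}
This also holds, trivially, when $\|d\|_n=0$.

Let $\delta=sn^{-1/2}$. Cover the set $B=\{g\in\mathscr M:\|g-m\|_n<1\}$ by at most $e^{H(\delta)}$ balls of radius $\delta$, where $H(\delta)=L/\delta$ by Assumption \ref{a:ep}(c). The cover depends only on the covariates, so \eqref{eq:tail} applies to each difference $d$ of two centres. All these differences satisfy $\epsilon\|\Pn(\xi d)\|\le2s\|d\|_n$, except with conditional probability at most
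\[
\exp\{2H(sn^{-1/2})-2ns^2\}.
\]
This bound is non-random, and it tends to zero because $H(sn^{-1/2})=o(n)$.

By \eqref{eq:D} and \eqref{eq:unif}, both $\widetilde m$ and $\widehat m$ lie in $B$ with probability tending to one. One of the differences $d$ then has $\|D-d\|_n\le2\delta$. So, with probability tending to one,
\[
\epsilon\|\Pn(\xi D)\|\le2s\|d\|_n+\|D-d\|_n\le2s(\|D\|_n+2\delta)+2\delta\le2s\left(\|D\|_n+3n^{-1/2}\right).
\]
Since $\sqrt n\|D\|_n=O_P(1)$ and $s$ is arbitrary, the claim follows. \qed

\section{Proof of Theorem \ref{thm:cf}}

We apply the usual conditioning argument \citep{CCD,MRK} directly to the feasible fits. By Assumption \ref{a:folds}, the number of folds is bounded. Let $h_k=\phi[\widehat m_k,\widehat p_k]-\phi$. By \eqref{eq:cancel}, used for $\hl$ and then for $\hl_k$, the part of $\widehat\Delta_{CF}^{\hl}\circ\hl^{-1}\circ\lambda$ that belongs to the given arm is
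\[
\sum_k\frac{n_k}{n}\,\widehat\mu_k^{-1,\hl_k}\circ\hl_k^{-1}\circ\lambda
=\Pn\phi+\sum_k\frac{n_k}{n}\Pk h_k+\sum_k\frac{n_k}{n}\Pk\{T(\widehat Z-Z)/\widehat p_k\}.
\]
The last sum has norm at most $\epsilon^{-1}\Pn W_2(\widehat Y,Y)=O_P(\alpha_n)$.

Let $\mathcal G_k$ be generated by the partition and the data outside fold $k$. Given $\mathcal G_k$, the function $h_k$ is fixed and the $O_i$ in fold $k$ are independent with law $P$. Therefore
\[
\E\left(\|\Pk h_k\|^2\mid\mathcal G_k\right)\le\|Ph_k\|^2+\|h_k\|_P^2/n_k .
\]
We have $\|\widehat p_k-p\|_P=O_P(\varrho_\pi)$, and $\|\widehat m_k-m\|_P=O_P(\varrho_m+n^{-1/2})$ by Assumptions \ref{a:lambda} and \ref{a:Dcf}. Lemma \ref{lem:score} and the conditional Markov inequality then show that $\Pk h_k=O_P\{(\varrho_m+n^{-1/2})(\varrho_\pi+n^{-1/2})\}$. Taking the difference of the two arms,
\[
\widehat\Delta_{CF}^{\hl}\circ\hl^{-1}\circ\lambda-\Delta^\lambda
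=n^{-1/2}\Gn\varphi+O_P\left\{\alpha_n+(\varrho_m+n^{-1/2})(\varrho_\pi+n^{-1/2})\right\}.
\]
Both parts follow from this expansion and \ref{f:clt}. \qed

\section{Technical Lemma}\label{sec:lemma}

The following bounds are the familiar algebra of the doubly robust score.

\begin{lemma}\label{lem:score}
Under Assumption \ref{a:pos}, let $\|g\|_P<\infty$, $\epsilon\le q\le1$ and $h=\phi[g,q]-\phi$. With $|\mathcal I|$ the length of $\mathcal I$,
\[
\|Ph\|\le\epsilon^{-1}\|g-m\|_P\|q-p\|_P,\qquad
\|h\|_P\le\epsilon^{-1}\|g-m\|_P+\epsilon^{-2}|\mathcal I|\,\|q-p\|_P .
\]
\end{lemma}

\begin{proof}
We have
\[
h=\left(1-\frac Tq\right)(g-m)+\frac{p-q}{pq}\,T(Z-m).
\]
The second bound follows because $\|Z-m\|\le|\mathcal I|$. Since $\E(T\mid X)=p$ and $\E\{T(Z-m)\mid X\}=0$, we get $Ph=P\{(q-p)(g-m)/q\}$. The Cauchy--Schwarz inequality gives the first bound.
\end{proof}

\section{Sharpness of the Entropy Condition}\label{sec:sharp}

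This section supports the last sentence of Remark \ref{rem:entropy} and is not used in the proofs above.

\begin{example}
Let $X$ be uniform on $[0,1]$ and $\pi=\widehat\pi=1/2$. Let all outcomes and their estimates be the point mass at $0$, with $\mathcal I=[-1,1]$. On $\mathcal J=[0,2]$, let $\lambda$ be uniform on $[0,1]$ and let $\hl$ be its translate by $n^{-1/2}$. Regard real numbers as constant elements of $\HH$, and take $\widetilde m_0=\widetilde m_1=\widehat m_0=0$ and
\[
\widehat m_1(x)=n^{-1/2}\sum_{i=1}^n(1-2A_i)I(x=X_i).
\]
Almost surely the $X_i$ are distinct, so $\|\widehat m_1-\widetilde m_1\|_n=n^{-1/2}=W_2(\hl,\lambda)$. Assumptions \ref{a:ign}--\ref{a:D} and \ref{a:ep}(a,b) hold with $\mathscr F_a=\{0\}$ and $\alpha_n=\nu_n=\varrho_m=\varrho_\pi=0$.

All the fitted regressions belong to the class of finitely supported real functions $g$ with $\sum_xg(x)^2\le1$. Under $\|\cdot\|_n$, this class is a Euclidean ball of radius $n^{-1/2}$ in $\mathbb R^n$. One $\delta$-ball covers it if $\delta>n^{-1/2}$. Otherwise a comparison of volumes gives
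\[
\log N_a(\delta,1)\le n\log\{1+2/(\delta\sqrt n)\}\le2\sqrt n/\delta\le2\delta^{-2}.
\]
Yet $\varphi=0$ and $\Delta^\lambda=0$, while $\sqrt n\,\widehat\Delta_{DR}^{\hl}\circ\hl^{-1}\circ\lambda=\Pn(1-2A)^2=1$. The expansion in Theorem \ref{thm:dr}(ii) therefore fails.
\end{example}

\end{document}
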